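\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tP}{\tilde{\Phi}}

\begin{document}

\title{Sharp Error Bounds for Finite-Order Maximum Principles\\ of Markov Regime-Switching Recursive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately finitely many adjoint equations describe an optimal control of a Markov regime-switching recursive utility when the control changes the jumps of the state. We assume smooth coefficients with bounded derivatives, a bounded diffusion coefficient and a comparison condition on the generator. For deterministic coefficients, the second-order Hamiltonian of Zhang and Li satisfies the minimum condition up to an error which is cubic in the change of the jump size. The third-order adjoint equation given by Taylor expansion may have no solution. We construct modified adjoint equations of every order $n$, whose Hamiltonian has an error of order $n+1$, and show that this exponent is sharp. For random coefficients, the error of the second-order Hamiltonian is still of smaller order than the square. An example shows that no rate holds in that case, however large $n$ is.
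\end{abstract}

\section{Introduction}

In a Markov regime-switching model, the coefficients of a diffusion depend on a finite-state chain, and the state may jump when the regime changes. In financial applications the controller often influences the size of this jump, and performance is measured by a recursive utility. Such a utility is the solution of a backward stochastic differential equation (BSDE, for short); see Duffie and Epstein \cite{DE} and El Karoui et al \cite{KPQ}.

For diffusions with a nonconvex control domain, Peng \cite{Peng} showed that two adjoint equations give a maximum principle. Hu \cite{Hu} extended this result to generators which are nonlinear in $z$, and Hao et al \cite{HWX} treated regime switching with a continuous state. Tang and Li \cite{TL} proposed a principle with two adjoint equations for controlled Poisson jumps. Zhang and Li \cite{ZL} proposed one for recursive utilities with controlled jumps at the regime changes. Their Hamiltonian, denoted here by $\HH_2$, has an unusual feature: the second-order adjoint process appears inside the generator.

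Both \cite{TL} and \cite{ZL} use a moment estimate for spike variations which fails in the presence of jumps; see Song et al \cite{STW}. Recently, Ma et al \cite{MMT} disproved the condition of \cite{TL} and observed that no Taylor expansion of finite order is exact. For additive costs, possibly with random coefficients, they derived an exact condition from the random field of continuation costs of the optimal control. Their field is smooth, so Taylor's formula bounds the error made by returning to the finite-dimensional adjoint equations.

We ask how large this error is for recursive utilities, and how far more adjoint equations can reduce it. The preceding argument is no longer available. A third derivative of the continuation cost would contain $f_{zzz}q^3$, where $q$ is the Brownian integrand of the first adjoint process, and $q$ is only square integrable in time. (Higher Malliavin derivatives of BSDEs are likewise obtained under additional conditions; see Izumi \cite{Iz}.)

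Let $\delta\gamma^j$ be the change in the jump into regime $j$ when the optimal control value $\bar u(t)$ is replaced by $u$, and let $\lambda_j$ be the intensity of that jump. Suppose that the coefficients are smooth with bounded derivatives, that the diffusion coefficient is bounded, and that the generator satisfies a comparison condition. Our results are the following.
\begin{itemize}
\item For deterministic coefficients and each $n\ge2$, we construct $n$ linear adjoint equations and a Hamiltonian $\HH_n$ such that
\[
\HH_n(t,u)-\HH_n(t,\bar u(t))\ge-C\sum_j\lambda_j|\delta\gamma^j|^{n+1}
\]
(Theorem \ref{thm:det}). The exponent is sharp (Example \ref{ex:sharp}). In particular, the principle of \cite{ZL} holds with a cubic error and no better.
\item For random coefficients, $\HH_2$ satisfies the inequality with an error $o(|\delta\gamma|^2)$ (Theorem \ref{thm:rand}). For every modulus $\varpi$, there is a problem in which all the $\HH_n$ have an error of at least $|\delta\gamma|^2\varpi(|\delta\gamma|)$ along a sequence $\delta\gamma\to0$ (Theorem \ref{thm:norate}). Only the terminal cost of this problem is random, and it is linear in the state.
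\item Even at an optimal control of a deterministic problem, the Taylor adjoint equation of order three may be unsolvable, and the true spike variation may differ from $\HH_2$ by $|\delta\gamma|^2\varpi(|\delta\gamma|)$. Moreover, the cubic inequality excludes some controls which no spike in time can improve (Theorem \ref{thm:third}).
\end{itemize}

The last item shows that the positive result needs other variations. After a perturbed jump, we apply the optimal control to a Brownian motion with an added drift. The drift is a divided difference of the Taylor remainder of $f$, chosen so that it removes $q$ from all terms of degree three and higher. Girsanov variations of the noise go back to Bismut \cite{Bis}, and Buckdahn and Li \cite{BL} used them to show that value functions are deterministic. Subtracting a random polynomial in the state variation from the BSDE is Hu's idea \cite{Hu}.

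Section \ref{s:pre} contains the model and two lemmas. We construct the adjoint equations and prove the error bounds in Section \ref{s:up}, and give the lower bounds in Section \ref{s:low}. Section \ref{s:end} lists some remaining questions. One technical proof is deferred to the Appendix.

\section{Preliminaries}\label{s:pre}

Let $W$ be a $d$-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\{e_1,\dots,e_D\}$ with a fixed initial state and rates $\lambda_{ij}>0$, $i\ne j$. We use the augmented filtration $(\mathcal F_t)_{t\le T}$ of $(W,\alpha)$ and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The process $\Phi_j$ counts the jumps into $e_j$. Its intensity $\lambda_j(t)$ is $\lambda_{ij}$ if $\alpha(t-)=e_i\ne e_j$, and zero if $\alpha(t-)=e_j$. We put $\tP_j=\Phi_j-\int\lambda_j\dd t$, and take integrands against $\tP_j$ to be zero where $\lambda_j=0$. In integrands and Hamiltonians, c\`adl\`ag processes are evaluated at $t-$. Gradients and $z$ are row vectors.

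A \emph{control} is a predictable process with values in a compact subset $U$ of a Euclidean space. A \emph{shift} is a bounded predictable $\R^d$-valued process. For a control $u$ and a shift $\theta$, consider the system with $x\in\R^L$ and $y\in\R$:
\begin{equation}\label{sys}
\left\{\begin{aligned}
\mathrm dx&=b(t,x,u,\alpha)\dd t+\sigma(t,x,u,\alpha)(\mathrm dW-\theta\dd t)+\sum_j\gamma^j(t,x,u,\alpha)\dd\tP_j,\\
\mathrm dy&=-f(t,x,y,z,\kappa,u,\alpha)\dd t+z(\mathrm dW-\theta\dd t)+\sum_j\kappa_j\dd\tP_j,\\
x(0)&=x_0,\qquad y(T)=g(x(T),\alpha(T)).
\end{aligned}\right.
\end{equation}
In regime $e_i$ we take $\gamma^i=0$ and $f$ independent of $\kappa_i$. Set $J(u,\theta)=y(0)$. The problem of \cite{ZL} is to minimize $J(u)=J(u,0)$. Shifts are only a tool in the proofs.

We allow $b,\sigma,\gamma,f$ to be predictable random functions and $g$ to be $\mathcal F_T$-measurable. Fix $n\ge2$. We use the following assumptions.
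\begin{description}
\item[(A1)] The maps $b,\sigma,\gamma,f,g$ are continuous in $u$ and uniformly bounded at $(x,y,z,\kappa)=0$. Their derivatives of orders $1,\dots,n$ in $(x,y,z,\kappa)$ exist, and are bounded and Lipschitz in these variables, uniformly in all other arguments. The map $\sigma$ is bounded.
\item[(A2)] For some $\nu\in(0,1)$, we have $\partial_{\kappa_j}f(\cdot,e_i)\ge-(1-\nu)\lambda_{ij}$ for all $j\ne i$.
\item[(A3)] The maps $b,\sigma,\gamma,f,g$ are deterministic.
\end{description}
For $n=2$, the smoothness in (A1) corresponds to that assumed in \cite{ZL}, while the bound on $\sigma$ is additional. Assumption (A2) is the usual comparison condition \cite{Roy}. It cannot be omitted (Remark \ref{rem:A2}). Constants $C$ depend only on $n$, $T$, the dimensions, the rates and the bounds in (A1)--(A2).

By the standard Lipschitz theory (see \cite{KPQ,CM}), system \eqref{sys} has a unique solution, with moments of all orders. We also use the energy inequality \cite{Kaz}: if $F\ge0$ is adapted and $\E_t\int_t^TF\dd r\le c$ for all $t$, then for every stopping time $s$,
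\begin{equation}\label{energy}
\E_s\Big(\int_s^TF\dd t\Big)^m\le m!\,c^{m-1}\,\E_s\int_s^TF\dd t,\qquad m=1,2,\dots.
\end{equation}

Assumption (A3) enters only through the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:shift}
Under \emph{(A1)} and \emph{(A3)}, $J(u,\theta)\ge\inf_{u'}J(u')$ for every control $u$ and shift $\theta$.
\end{lemma}

Fix a control $\bar u$, and let $(\bar x,\bar y,\bar z,\bar\kappa)$ be its solution with $\theta=0$. A bar over a coefficient denotes evaluation along this solution. For $\varphi=b,\sigma,\gamma^j$, $\xi\in\R^L$ and $u\in U$, put
\[
\Delta\varphi=\varphi(t,\bar x+\xi,u,\alpha)-\bar\varphi,\qquad
\delta\varphi=\varphi(t,\bar x,u,\alpha)-\bar\varphi .
\]

A \emph{field} is a finite sum $\Theta(t,\xi)$ of products $a(t)\phi(\xi)$ of the following kind. The function $\phi$ is $C^2$, and its Hessian has polynomial growth. The process $a$ satisfies $\mathrm da=-A^a\dd t+\Lambda^a\dd W+\sum_j\Sigma^a_j\dd\tP_j$, and $\int_0^T(|A^a|+|\Lambda^a|^2+|\Sigma^a|^2)\dd t$ has all moments. Write $\mathrm d\Theta=-A\dd t+\Lambda\dd W+\sum_j\Sigma_j\dd\tP_j$, and define the following functions of $(t,\xi,u)$:
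\begin{align*}
Z&=\Lambda+\nabla\Theta\,\Delta\sigma,\qquad
K_j=(\Theta+\Sigma_j)(t,\xi+\Delta\gamma^j)-\Theta(t,\xi),\qquad
\Psi=\Lambda-\nabla\Theta\,\bar\sigma,\\
\mathcal G&=\nabla\Theta\,\Delta b+\frac12\operatorname{tr}(\Delta\sigma^\top\nabla^2\Theta\,\Delta\sigma)
+\sum_{l=1}^d\nabla\Lambda^l\Delta\sigma^l+\sum_j\lambda_j(K_j-\Sigma_j-\nabla\Theta\,\Delta\gamma^j),\\
R&=-A+\mathcal G+f(t,\bar x+\xi,\Theta,Z,K,u,\alpha).
\end{align*}
We write $R[\Theta]$, and so on, when the field has to be specified. The residual $R$ measures the failure of $\Theta$ to solve the backward equation.

\begin{lemma}\label{lem:id}
Let \emph{(A1)--(A2)} hold. Let $(x,y,z,\kappa)$ solve \eqref{sys} from any initial point, and put $\xi(t)=x(t)-\bar x(t)$. For a field $\Theta$ and stopping times $s\le\tau\le T$, there is a positive process $\chi$ on $[s,\tau]$ such that
\begin{equation}\label{id}
y(s)-\Theta(s,\xi(s))=\E_s\Big[\chi(\tau)\big(y(\tau)-\Theta(\tau,\xi(\tau))\big)+\int_s^\tau\chi\,(R+\Psi\theta)(t,\xi(t),u(t))\dd t\Big].
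\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] if $|\theta|\le1$ on $(s,\tau]$, then $\E_s\sup(\chi^m+\chi^{-m})\le C_m$ for every $m\ge1$;
\item[(b)] if $\E_s\exp(56\int_s^\tau|\theta|^2\dd t)\le2$, then $\E_s\sup\chi^2\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula, applied to each product $a(t)\phi(\xi(t))$, gives
\[
\mathrm d\Theta(t,\xi(t))=\big[R+\Psi\theta-f(t,x,\Theta,Z,K,u,\alpha)\big]\dd t+Z(\mathrm dW-\theta\dd t)+\sum_jK_j\dd\tP_j .
\]
Subtract this from the equation for $y$ and linearize the difference of the two values of $f$. We get a linear BSDE with bounded coefficients and source $R+\Psi\theta$. Its solution formula is \eqref{id}, with
\[
\chi=\exp\Big(\int_s^\cdot\beta_0\dd t\Big)\,\mathcal E(M)\,\mathcal E\Big(\sum_j\int_s^\cdot\beta_j\dd\tP_j\Big),\qquad M=\int_s^\cdot(\beta'+\theta)^\top\mathrm dW .
\]
Here $\mathcal E$ is the stochastic exponential, $|\beta_0|+|\beta'|\le C$, and $\nu\le1+\beta_j\le C$ by (A2). This gives (a). The inequalities of Doob and Cauchy--Schwarz give
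\[
\E_s\sup\mathcal E(M)^4\le C\,\E_s\big[\mathcal E(8M)_\tau^{1/2}e^{14\langle M\rangle_\tau}\big]\le C\big(\E_se^{28\langle M\rangle_\tau}\big)^{1/2}.
\]
Since $\langle M\rangle_\tau\le C+2\int_s^\tau|\theta|^2\dd t$, another application of the Cauchy--Schwarz inequality gives (b).
\end{proof}

\section{Maximum principles of finite order}\label{s:up}

We first define the adjoint equations. Let $\rho$ be the second-order Taylor remainder of $f$ in $(x,y,z,\kappa)$:
\[
\rho(w)=f\big(t,(\bar x,\bar y,\bar z,\bar\kappa)+w,\bar u,\alpha\big)-\bar f-\nabla\bar f\,w-\tfrac12\nabla^2\bar f[w,w].
\]
By (A1), $\nabla\rho$ is Lipschitz and
\begin{equation}\label{rho}
|\nabla\rho(w)|\le C|w|,\qquad|\rho(w)|\le C\min(|w|^2,|w|^3).
\end{equation}
For a field $\Theta$ and $u=\bar u(t)$, set
\begin{align*}
w&=(\xi,\ \Theta-\bar y,\ Z-\bar z,\ K-\bar\kappa),\\
w^\circ&=\big(\xi,\ \Theta-\bar y,\ \nabla\Theta(t,\xi)\,\sigma(t,\bar x+\xi,\bar u,\alpha)-\nabla\Theta(t,0)\,\bar\sigma,\ K-\bar\kappa\big).
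\end{align*}
The \emph{modified residual} is
\begin{equation}\label{Rcirc}
R^\circ=R-\rho(w)+\rho(w^\circ)=-A+\mathcal G+\bar f+\nabla\bar f\,w+\tfrac12\nabla^2\bar f[w,w]+\rho(w^\circ).
\end{equation}
Since $\Lambda$ does not occur in $w^\circ$, the modified residual is at most quadratic in $\Lambda$.

We look for processes $P_1,\dots,P_n$, with $P_k$ a symmetric $k$-linear form on $\R^L$, such that
\begin{equation}\label{adj}
\mathrm dP_k=-A_k\dd t+Q_k\dd W+\sum_jS_k^j\dd\tP_j,\qquad P_k(T)=\nabla^kg(\bar x(T),\alpha(T)).
\end{equation}
Put $\Pi_k(t,\xi)=\bar y(t)+\sum_{i=1}^kP_i(t)[\xi^{\otimes i}]/i!$. The drivers $A_k$ are defined by
\begin{equation}\label{jet}
\nabla_\xi^kR^\circ[\Pi_n](t,0)=0,\qquad k=1,\dots,n.
\end{equation}
We abbreviate $p=P_1$, $q=Q_1$ and $h=1+\sum_{k=1}^n|Q_k|^2$.

\begin{lemma}\label{lem:adj}
Under \emph{(A1)}, equations \eqref{adj}--\eqref{jet} are linear BSDEs which can be solved successively and uniquely. They satisfy
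\begin{equation}\label{bounds}
|P_k|+|S_k|\le C,\qquad|A_k|\le Ch,\qquad\E_t\int_t^Th\dd r\le C.
\end{equation}
For $1\le k\le n$ and $|\xi|\le1$,
\begin{equation}\label{local}
|w[\Pi_k]|\le C\sqrt h\,|\xi|,\qquad|w^\circ[\Pi_k]|\le C|\xi|,\qquad|R^\circ[\Pi_k]|\le Ch|\xi|^{k+1}.
\end{equation}
For $u=\bar u(t)$ and all $\xi$,
\begin{equation}\label{global}
|R[\Pi_1]|\le Ch|\xi|^2,\qquad|R[\Pi_2]|\le Ch|\xi|^2\min(1,\sqrt h\,|\xi|).
\end{equation}
\end{lemma}

\begin{proof}
For $u=\bar u(t)$, the differences $\Delta b,\Delta\sigma,\Delta\gamma$ vanish at $\xi=0$. So do $\mathcal G,w,w^\circ$, from which $(\bar y,\bar z,\bar\kappa)$ cancels. These three functions are affine in the triples $(P_i,Q_i,S_i)$. The $i$-th triple contributes terms of order at least $i$ in $\xi$ to $\mathcal G$ and $w$, and of order at least $i-1$ to $w^\circ$.

The first two derivatives of $\rho$ vanish at zero. Hence the $k$-th derivative at $\xi=0$ of the last two terms of \eqref{Rcirc} involves only triples with $i<k$. As $w^\circ$ contains no $Q_i$ and $\sigma$ is bounded, the $k$-th equation in \eqref{jet} reads
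\[
A_k=\mathcal L_k(P_k,Q_k,S_k)+F_k .
\]
Here $\mathcal L_k$ is linear with bounded coefficients. The source $F_k$ is a polynomial with bounded coefficients in the earlier triples, of degree at most two in the $Q_i$.

Suppose that the bounds on $P_i,Q_i,S_i$ hold for $i<k$. Then $|F_k|\le C(1+\sum_{i<k}|Q_i|^2)$, and \eqref{energy} gives $\E_t(\int_t^T|F_k|\dd r)^2\le C$. The $k$-th equation is therefore uniquely solvable, and the standard conditional estimate gives
\[
|P_k(t)|^2+\E_t\int_t^T|Q_k|^2\dd r\le C\,\E_t\Big[|P_k(T)|^2+\Big(\int_t^T|F_k|\dd r\Big)^2\Big]\le C.
\]
The $S_k^j$ are bounded because they give the jumps of $P_k$. This proves \eqref{bounds} by induction.

On the unit ball, the $C^{n,1}$ norms of $\mathcal G[\Pi_k]$ and $w[\Pi_k]$ are at most $C\sqrt h$, and that of $w^\circ[\Pi_k]$ is at most $C$. Thus $\nabla^k_\xi R^\circ[\Pi_k]$ has Lipschitz constant at most $Ch$ there. By the triangular structure above, $R^\circ[\Pi_k]$ vanishes at zero together with its first $k$ derivatives. This proves \eqref{local}.

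For $|\xi|\le1$, \eqref{global} follows from \eqref{rho}, \eqref{Rcirc} and \eqref{local}. For $|\xi|\ge1$, the Lipschitz continuity of the coefficients gives $|R[\Pi_k]|\le Ch|\xi|^k$ directly.
\end{proof}

Define $\Gamma_n^j=\sum_{k=1}^n(P_k+S_k^j)[(\delta\gamma^j)^{\otimes k}]/k!$ and the Hamiltonian of order $n$:
\begin{align}
\HH_n(t,u)={}&p\,\delta b+\sum_lq^l\delta\sigma^l+\frac12\operatorname{tr}(\delta\sigma^\top P_2\,\delta\sigma)+\sum_j\lambda_j(\Gamma_n^j-p\,\delta\gamma^j)\notag\\
&+f(t,\bar x,\bar y,\bar z+p\,\delta\sigma,\bar\kappa+\Gamma_n,u,\alpha).\label{Ham}
\end{align}
By the definition of $R$,
\begin{equation}\label{RH}
R[\Pi_n](t,0,u)=\HH_n(t,u)-\HH_n(t,\bar u(t)).
\end{equation}

\begin{remark}
We call the equations obtained by writing $R$ in place of $R^\circ$ in \eqref{jet} the \emph{Taylor adjoint equations}. For $k=1,2$ they coincide with ours and, up to misprints, with those of \cite[Section 4]{ZL}. The function $\HH_2$ is the Hamiltonian of that paper, up to a term independent of $u$.
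\end{remark}

\begin{lemma}\label{lem:first}
Let \emph{(A1)--(A2)} hold.
\begin{enumerate}
\item[(i)] If $u=\bar u$ and $\theta=0$ after a stopping time $\tau$, then $|y(\tau)-\Pi_1(\tau,\xi(\tau))|\le C|\xi(\tau)|^2$.
\item[(ii)] If \emph{(A3)} holds and $\bar u$ is optimal, then $\bar z=p\bar\sigma$, a.e., a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\E_\tau\sup_{t\ge\tau}|\xi(t)|^m\le C_m|\xi(\tau)|^m$ for $m\ge2$, and $|y(T)-\Pi_1(T,\xi(T))|\le C|\xi(T)|^2$. Apply \eqref{id} to $\Pi_1$ on $[\tau,T]$, and use \eqref{global}, \eqref{energy}, Lemma \ref{lem:id}(a) and H\"older's inequality.

(ii) Let $\psi=\bar z-p\bar\sigma$, so that $\Psi[\Pi_1]=\psi+Q_1[\xi]$. Take $u=\bar u$ and $\theta=-\varepsilon\psi^\top/|\psi|$, with $\theta=0$ where $\psi=0$. Then $\sup|\xi|=O(\varepsilon)$ in every $L^m$, and
\[
R[\Pi_1]+\Psi[\Pi_1]\theta\le-\varepsilon|\psi|+Ch(|\xi|^2+\varepsilon|\xi|).
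\]
Lemma \ref{lem:shift} and \eqref{id} on $[0,T]$ give $\E\int_0^T\chi|\psi|\dd t\le C\varepsilon$. Hence
\[
\Big(\E\int_0^T|\psi|^{1/2}\dd t\Big)^2\le\E\int_0^T\chi|\psi|\dd t\cdot\E\int_0^T\chi^{-1}\dd t\le C\varepsilon .
\]
Let $\varepsilon\to0$.
\end{proof}

The next lemma is the main estimate. It says that a suitable shift brings the continuation cost below $\Pi_n$, up to an error of order $n+1$.

\begin{lemma}\label{lem:key}
Let \emph{(A1)--(A3)} hold and let $\bar u$ be optimal. Take any initial point and any control $u$ which equals $\bar u$ after a stopping time $s$. Then there are shifts $\theta^k$, vanishing on $[0,s]$, whose solutions satisfy
\[
y^k(s)\le\Pi_n(s,\xi(s))+C|\xi(s)|^{n+1}+\epsilon_k,\qquad\epsilon_k\to0\text{ in }L^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a corrected field.} Put $m(t)=(1+\E_t\int_t^Th\dd r)^{1/2}$, so that $1\le m\le C$. Write $\mathrm dm=-\mu\dd t+\zeta\dd W+\sum_j\eta_j\dd\tP_j$. The $\eta_j$ are bounded. Computing the drift of $m^2$ gives $2m\mu=h+|\zeta|^2+\sum_j\lambda_j\eta_j^2$. Also $\E_t\int_t^T\mu\dd r\le m(t)$. With $H=h+|\zeta|^2$, we obtain a constant $c_0>0$ such that
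\begin{equation}\label{mu}
\mu\ge c_0H,\qquad\E_t\int_t^TH\dd r\le C.
\end{equation}

Let $\phi(\xi)=|\xi|^{n+1}$. By Lemma \ref{lem:first}(i), \eqref{bounds} and Taylor's formula for $g$, there is a constant $C_1$ such that
\begin{equation}\label{crude}
y(\tau)\le\Pi_n(\tau,\xi(\tau))+C_1\big(|\xi(\tau)|^2+\phi(\xi(\tau))\big),\qquad
y(T)\le\Pi_n(T,\xi(T))+C_1\phi(\xi(T)),
\end{equation}
whenever $u=\bar u$ and $\theta=0$ after $\tau$. For $B_0\ge2C_1$ and $\beta>0$ to be chosen, set
\[
B(t)=B_0e^{\beta(T-t)},\qquad\Theta=\Pi_n+B\,m\,\phi,\qquad\mathcal D=\{(t,\xi):B(t)|\xi|^{n-1}\le2C_1\}.
\]
On $\mathcal D$ we have $|\xi|\le\varrho:=(2C_1/B_0)^{1/(n-1)}\le1$.

\emph{Step 2: the modified residual.} In this step and the next, the constants $C$ do not depend on $B_0$ or $\beta$. For $u=\bar u(t)$ we have $|\Delta b|+|\Delta\sigma|+|\Delta\gamma|\le C|\xi|$. Therefore, on $\mathcal D$,
\[
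|\mathcal G[\Theta]-\mathcal G[\Pi_n]|+|w[\Theta]-w[\Pi_n]|\le CB\sqrt H\phi,\qquad
|w^\circ[\Theta]-w^\circ[\Pi_n]|\le CB|\xi|^n .
\]
By \eqref{local} and the definition of $\mathcal D$, it follows that
\begin{equation}\label{wT}
|w[\Theta]|\le C\sqrt H|\xi|,\qquad|w^\circ[\Theta]|\le C|\xi|\qquad\text{on }\mathcal D.
\end{equation}
We now replace $\Pi_n$ by $\Theta$ in \eqref{Rcirc}, term by term. The term $-A$ changes by $-B(\beta m+\mu)\phi$. The terms $\mathcal G+\nabla\bar f\,w$ change by at most $CB\sqrt H\phi$. The quadratic term changes by at most $C\sqrt H|\xi|\cdot B\sqrt H\phi$. By \eqref{rho}, the last term changes by at most $C|\xi|\cdot B|\xi|^n=CB\phi$. Adding $|R^\circ[\Pi_n]|\le CH\phi$, we get
\[
R^\circ[\Theta]\le B\phi\,\big[-\beta-c_0H+C\sqrt H+C(\varrho+B_0^{-1})H\big]\qquad\text{on }\mathcal D .
\]
Take $B_0$ so large that $C(\varrho+B_0^{-1})\le c_0/2$, and take $\beta\ge C^2/(2c_0)$. Then $R^\circ[\Theta]\le0$ on $\mathcal D$.

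\emph{Step 3: the feedback.} From now on $w,w^\circ,\Psi,R,R^\circ$ refer to $\Theta$. Lemma \ref{lem:first}(ii) gives $w-w^\circ=(0,0,\Psi,0)$. Define
\[
\vartheta(t,\xi)=-\int_0^1\nabla_z\rho\big(w^\circ+r(w-w^\circ)\big)^\top\dd r .
\]
Then $\Psi\vartheta=\rho(w^\circ)-\rho(w)$. By Step 2, \eqref{rho} and \eqref{wT},
\begin{equation}\label{cancel}
R+\Psi\vartheta=R^\circ\le0,\qquad R\le CH,\qquad|\vartheta|^2\le C\varrho^2H\qquad\text{on }\mathcal D.
\end{equation}
We enlarge $B_0$ once more, so that $\E_s\exp(56\,C\varrho^2\int_s^TH\dd t)\le2$ with the last constant $C$ in \eqref{cancel}. This is possible by \eqref{mu} and \eqref{energy}. The choices of $B_0$ and $\beta$ depend only on the data.

\emph{Step 4: truncation.} Outside the unit ball, redefine $\vartheta(t,\cdot)$ by radial projection onto that ball. Then $\vartheta I_{\{H\le k\}}$ is bounded and uniformly Lipschitz in $\xi$. Since $\sigma$ is bounded, the forward equation has a unique solution after time $s$ with the feedback
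\[
\theta^k(t)=\vartheta(t,\xi(t-))I_{\{H(t)\le k\}}.
\]
Let $\tau=\inf\{t\ge s:B(t)|\xi(t)|^{n-1}\ge2C_1\}\wedge T$, and set $\theta^k=0$ outside $(s,\tau]$.

On $\{\tau<T\}$ we have $B\phi\ge2C_1\max(|\xi|^2,\phi)$ at time $\tau$. Thus \eqref{crude} gives $y^k(\tau)\le\Theta(\tau,\xi(\tau))$, both on $\{\tau<T\}$ and on $\{\tau=T\}$. For $t\in(s,\tau]$ we have $(t,\xi(t-))\in\mathcal D$. Hence \eqref{id}, \eqref{cancel} and Lemma \ref{lem:id}(b) yield
\[
y^k(s)-\Theta(s,\xi(s))\le C\,\E_s\int_s^\tau\chi HI_{\{H>k\}}\dd t
\le C\Big[\E_s\Big(\int_0^THI_{\{H>k\}}\dd t\Big)^2\Big]^{1/2}=:\epsilon_k .
\]
By dominated convergence, $\epsilon_k\to0$ in $L^2$. Since $Bm$ is bounded, the proof is complete.
\end{proof}

Next we pass from a bound on the continuation cost to a pointwise inequality.

\begin{lemma}\label{lem:spike}
Let \emph{(A1)--(A2)} hold. Let $\hat\Theta=\Pi_n+a\phi$ be a field, where $\phi\ge0$ vanishes at zero together with its first two derivatives. Suppose that, for every stopping time $s$ and every control $u$ equal to $\bar u$ after $s$, there are shifts $\theta^k$ vanishing on $[0,s]$ such that
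\[
J(u,\theta^k)\ge J(\bar u),\qquad y^k(s)\le\hat\Theta(s,\xi(s))+\epsilon_k,\qquad\epsilon_k\to0\text{ in }L^2 .
\]
Then
\[
\HH_n(t,u)-\HH_n(t,\bar u(t))\ge-C\sum_j\lambda_j\,|a+\Sigma_j^a|\,\phi(\delta\gamma^j),\qquad\forall u\in U,\text{ a.e., a.s.}
\]
\end{lemma}

\begin{proof}
Write $R=R[\hat\Theta]$ and $\hat h=h+|a|+|A^a|+|\Lambda^a|+|\Sigma^a|$. From the definition of $R$, there are constants $C',m'$ such that, for all $u\in U$,
\[
|R(t,\xi,u)-R(t,0,u)|\le\hat h(t)\,\Xi(t,\xi),\qquad
\Xi=C'(1+|\bar x|+|\xi|)^{m'}\big(|\xi|+|\nabla^2\phi(\xi)|\big).
\]
Also $R(t,0,\bar u(t))=0$.

Fix $u_0\in U$ and put $G(t)=\min\{1,R(t,0,u_0)^-\}$. By Fubini's theorem, almost every $t_0<T$ is a.s. a Lebesgue point of both $G$ and $\hat h$. Fix such a $t_0$. For $\varepsilon<T-t_0$, define the stopping time $s$ by $\int_{t_0}^s\hat h\dd t=\varepsilon$. Then $s\le t_0+\varepsilon$, and
\[
G_\varepsilon:=\frac1\varepsilon\int_{t_0}^sG\dd t\longrightarrow\frac{G(t_0)}{\hat h(t_0)}\qquad\text{a.s. as }\varepsilon\to0 .
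\]
Let $u=u_0$ on $(t_0,s]\cap\{G>0\}$ and $u=\bar u$ elsewhere. Then $\xi=0$ on $[0,t_0]$, and $R(t,0,u(t))\le-G(t)$ on $(t_0,s]$. The variable $\sup_{t\le s}|\xi(t)|$ is $O(\sqrt\varepsilon)$ in $L^2$ and bounded in every $L^m$. Hence $\Xi^*=\sup_{t\le s}\Xi(t,\xi(t-))$ tends to zero in $L^2$.

Apply \eqref{id} on $[0,s]$, where $\theta^k=0$. The hypothesis and Lemma \ref{lem:id}(a) give
\[
\E\big[G_\varepsilon\inf\chi\big]\le C\|\Xi^*\|_{L^2}+C\varepsilon^{-1}\|\epsilon_k\|_{L^2}.
\]
Moreover, $(\E\sqrt{G_\varepsilon})^2\le\E[G_\varepsilon\inf\chi]\,\E\sup\chi^{-1}\le C\,\E[G_\varepsilon\inf\chi]$. Let $k\to\infty$ and then $\varepsilon\to0$. We obtain $G(t_0)=0$ a.s. By continuity in $u$ and separability of $U$, $R(t,0,u)\ge0$ for all $u$, a.e., a.s.

At $\xi=0$, the summand $a\phi$ affects $R$ only through the $K_j$, to which it adds $(a+\Sigma_j^a)\phi(\delta\gamma^j)$. The assertion now follows from \eqref{RH} and the Lipschitz continuity of $f$.
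\end{proof}

We can now state the maximum principle of order $n$.

\begin{theorem}\label{thm:det}
Let \emph{(A1)--(A3)} hold and let $\bar u$ be optimal. Then
\begin{equation}\label{main}
\HH_n(t,u)-\HH_n(t,\bar u(t))\ge-C\sum_j\lambda_j(t)\,|\delta\gamma^j|^{n+1},\qquad\forall u\in U,\text{ a.e., a.s.}
\end{equation}
The constant $C$ does not depend on $x_0$ or $\bar u$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:shift} and \ref{lem:key}, Lemma \ref{lem:spike} applies with $a\equiv C$ and $\phi(\xi)=|\xi|^{n+1}$.
\end{proof}

\begin{remark}
Let $V(x)$ be the infimum of the cost from the initial point $x$. Under the assumptions of Theorem \ref{thm:det}, Lemmas \ref{lem:shift} and \ref{lem:key} with $s=0$ give
\[
V(x_0+\xi)\le\Pi_n(0,\xi)+C|\xi|^{n+1},\qquad\xi\in\R^L .
\]
For $n=2$, this replaces by $C|\xi|^3$, at the initial time, the remainder $o(|\xi|^2)$ in the relation between the maximum principle and dynamic programming studied in \cite{NSW,WS}.
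\end{remark}

Without (A3), Lemma \ref{lem:shift} is not available, and we obtain less. A \emph{modulus} is a continuous nondecreasing function $\varpi$ on $[0,\infty)$ with $\varpi(0)=0$.

\begin{theorem}\label{thm:rand}
Let \emph{(A1)--(A2)} hold with $n=2$, and let $\bar u$ be optimal. There are a modulus $\varpi$ and a finite predictable process $c$, depending on the problem and on $\bar u$, such that
\[
\HH_2(t,u)-\HH_2(t,\bar u(t))\ge-c(t)\sum_j\lambda_j(t)\,|\delta\gamma^j|^2\,\varpi(|\delta\gamma^j|),\qquad\forall u\in U,\text{ a.e., a.s.}
\]
\end{theorem}

\begin{proof}
Take $\theta=0$, and let $u=\bar u$ after $s$. For $k\ge1$, \eqref{global} gives
\[
|R[\Pi_2]|\le C\sqrt k\,h|\xi|^3+ChI_{\{h>k\}}|\xi|^2
\]
after $s$. Arguing as in Lemma \ref{lem:first}(i), and using \eqref{energy} with $m=2$ for the second term, we obtain
\begin{equation}\label{frozen}
y(s)-\Pi_2(s,\xi(s))\le C\sqrt k\,|\xi(s)|^3+C|\xi(s)|^2\Big(\E_s\int_s^ThI_{\{h>k\}}\dd t\Big)^{1/2}.
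\end{equation}
Choose $k_i\ge1$ with $\|\int_0^ThI_{\{h>k_i\}}\dd t\|_{L^i}\le8^{-i}$ for $i\ge1$. Then the time integral of $\sum_i4^ihI_{\{h>k_i\}}$ has all moments. Set
\[
a(t)=1+\E_t\int_t^T\sum_i4^ihI_{\{h>k_i\}}\dd r,\qquad\varpi_0(r)=\inf_i\big(\sqrt{k_i}\,r+2^{-i}\big).
\]
The function $\varpi_0$ is a concave modulus. For $k=k_i$, the last factor in \eqref{frozen} is at most $2^{-i}a(s)$. The left side of \eqref{frozen} is therefore at most $Ca(s)|\xi(s)|^2\varpi_0(|\xi(s)|)$.

The function $\phi(\xi)=\int_0^{3|\xi|}(3|\xi|-r)\varpi_0(r)\dd r$ is $C^2$ and vanishes at zero with its first two derivatives. It satisfies $|\xi|^2\varpi_0(|\xi|)\le\phi(\xi)\le5|\xi|^2\varpi_0(3|\xi|)$. Apply Lemma \ref{lem:spike} to $\Pi_2+Ca\phi$ with $\theta^k=0$, and take $\varpi(r)=\varpi_0(3r)$.
\end{proof}

\section{Lower bounds for recursive utilities}\label{s:low}

In this section $L=d=1$, $D=2$ and $\lambda_{12}=\lambda_{21}=1$, so that $N=\Phi_1+\Phi_2$ is a standard Poisson process. The control has a component $v\in[0,1]$, the jump size, and a component $\ell\ge0$, a reward for choosing that size. We take $x_0=0$ and $\sigma=0$. In regime $e_i$ we take $b=\gamma^j=vI_{\{t\le1\}}$ for $j\ne i$. Thus
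\[
x(t)=\int_0^{t\wedge1}v\dd N .
\]
The reference control $\bar u$ has $v=\ell=0$, and its solution will always be $(0,0,0,0)$. For $t\le1$, the only nonzero $\delta\gamma^j$ equals $v$. The problems in Example \ref{ex:sharp} and Theorems \ref{thm:norate} and \ref{thm:third} satisfy (A2), and satisfy (A1) for every $n$.

We begin with the exponent in Theorem \ref{thm:det}. The example is a quantitative form of an observation in \cite[Section 1]{MMT}.

\begin{example}\label{ex:sharp}
Let $T=1$, $U=\{(v,\ell):0\le v\le1,\ \ell=v^{n+1}\}$, $f=-\ell$ and $g(x)=2x(\tanh x/\tanh1)^n$. For $x\ge0$ we have $g(x)\ge2x\min(x,1)^n$. Hence $g(x(1))\ge2\int_0^1\ell\dd N$, and $J(u)\ge\E\int_0^1\ell\dd t$. So $\bar u=0$ is the unique optimal control. The adjoint processes of orders $1,\dots,n$ vanish, and
\[
\HH_n(t,u)-\HH_n(t,\bar u(t))=-v^{n+1}.
\]
The exponent $n+1$ in \eqref{main} therefore cannot be increased.

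If $g$ is replaced by $0$, all derivatives of the data up to order $n$ along the reference trajectory stay the same. But now $J(u)=-\E\int_0^1v^{n+1}\dd t$. So any necessary condition which uses only these derivatives must accept a control whose true first variation is $-v^{n+1}$.
\end{example}

We now use the dependence of the generator on $z$. Let $\varpi$ be any modulus. Enlarging it, we may assume that $\varpi(v)\ge\sqrt v$. Choose $v_k\downarrow0$ in $(0,1]$ with $\sum_k\varpi(v_k)\le1/256$, and put
\[
\ell_k=v_k^2\varpi(v_k),\qquad U_0=\{(0,0)\}\cup\{(v_k,\ell_k):k\ge1\}.
\]
The set $U_0$ is compact. Take disjoint intervals $E_k\subset(1,2]$ of length $4\ell_k$ which converge to the point $1$. Let $\varsigma(t)=2/v_k$ on $E_k$, and $\varsigma=0$ elsewhere. Then
\begin{equation}\label{vs}
\int_1^2\varsigma^2\dd t=16\sum_k\varpi(v_k)\le\frac1{16},\qquad
\int_1^{1+\varepsilon}\varsigma^3\dd t=\infty\quad\text{for all }\varepsilon>0.
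\end{equation}
The second claim holds because $\int_{E_k}\varsigma^3\dd t=32\varpi(v_k)/v_k\ge32$. Let
\[
M(t)=\int_0^t\varsigma\dd W,\qquad\tau=\inf\{t:|M(t)|=1\},\qquad\eta=M(\tau\wedge2)\in[-1,1].
\]
Finally, let $F$ be a smooth function with bounded derivatives such that
\[
|F'|\le2,\qquad F(0)=F'(0)=F''(0)=0,\qquad F\ge0\text{ on }[0,\infty),\qquad F(z)\ge z/2\text{ for }z\ge2 .
\]
One may take $F(z)=z-\sin z$. One may also take an $F$ which vanishes near zero.

\begin{lemma}\label{lem:F}
Let $(v,\ell)$ be a predictable $U_0$-valued process and let $c$ be a constant. The solution on $[1,2]$ of
\[
\mathrm dy=-F(z)\dd t+z\dd W+\sum_j\kappa_j\dd\tP_j,\qquad y(2)=(c+\eta)x(1),
\]
satisfies $y(1)\ge c\,x(1)+2\int_0^1\ell\dd N$.
\end{lemma}

\begin{proof}
Put $X=x(1)\ge0$, $\tilde y=y-X(c+M(\cdot\wedge\tau))$ and $\tilde z=z-X\varsigma I_{\{t\le\tau\}}$. Then $\tilde y(2)=0$, and
\[
F(z)=F(X\varsigma)I_{\{t\le\tau\}}+\beta\tilde z
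\]
for a predictable $\beta$ with $|\beta|\le2$. Let $\PP^\beta$ be the Girsanov measure under which $W$ has drift $\beta$ on $[1,2]$. Then
\[
\tilde y(1)=\E_1^\beta\int_1^{2\wedge\tau}F(X\varsigma)\dd t\ge\PP^\beta(\tau>2\,|\,\mathcal F_1)\int_1^2F(X\varsigma)\dd t .
\]
By \eqref{vs}, the accumulated drift of $M$ under $\PP^\beta$ is at most $1/2$ in absolute value. Doob's inequality then gives $\PP^\beta(\tau\le2\,|\,\mathcal F_1)\le4\int_1^2\varsigma^2\dd t\le1/4$.

If $v_k\le X$, then $F(X\varsigma)\ge X/v_k$ on $E_k$. Therefore
\[
\tilde y(1)\ge2X\sum_{k:\,v_k\le X}v_k\varpi(v_k).
\]
Now $X$ is a finite sum $\sum_iv_{k_i}$, possibly with repetitions, and each $v_{k_i}\le X$. The right side is thus at least $2\sum_iv_{k_i}^2\varpi(v_{k_i})=2\int_0^1\ell\dd N$.
\end{proof}

The next theorem is our main lower bound.

\begin{theorem}\label{thm:norate}
Given a modulus $\varpi$, construct $U_0$, $\eta$ and $F$ as above. Let $T=2$, $U=U_0$ and
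\[
f=-\ell\,I_{\{t\le1\}}+F(z)I_{\{t>1\}},\qquad g(x)=\eta x .
\]
Then $\bar u=0$ is optimal, and every optimal control vanishes a.e. on $[0,1]$. For all $n\ge2$, $k\ge1$ and $t\le1$,
\[
\HH_n\big(t,(v_k,\ell_k)\big)-\HH_n(t,\bar u(t))=-v_k^2\,\varpi(v_k).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:F} with $c=0$,
\[
J(u)=\E\Big[y(1)-\int_0^1\ell\dd t\Big]\ge\E\int_0^1\ell\dd t,
\]
while $J(\bar u)=0$. This proves the first assertion.

Along $\bar u$ we have $\mathcal G=0$ and $\bar f=\nabla\bar f=\nabla^2\bar f=0$. Also $\rho(w^\circ)=0$, because $\sigma=0$. Hence $R^\circ=-A$, and every $P_k$ is a martingale. Thus $p=M(\cdot\wedge\tau)$, and $P_k=0$ for $k\ge2$. All adjoint processes vanish on $[0,1]$, where \eqref{Ham} reduces to $-\ell$.
\end{proof}

Applying the theorem to $\sqrt\varpi$, we see that no single modulus serves for all problems in Theorem \ref{thm:rand}. This remains so if $\HH_2$ is replaced by any $\HH_n$.

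The obstruction is not peculiar to our choice of adjoint equations. Take $F$ vanishing near zero, and compare with the problem in which $F$ is replaced by $0$. For every control value, the two problems have the same coefficients in a neighbourhood of the reference trajectory. In the second problem $J(u)=-\E\int_0^1\ell\dd t$. Hence any necessary condition which uses only derivatives along the trajectory, of whatever order, must accept a control whose true first variation is $-v_k^2\varpi(v_k)$.

The randomness of $\eta$ can also be supplied by a control. This shows why Theorem \ref{thm:det} needs the modified equations and the shifts.

\begin{theorem}\label{thm:third}
With the same construction, let $F(z)=z-\sin z$ and $c\in\{0,2\}$. Consider the problem with deterministic coefficients
\[
T=3,\quad u=(v,\ell,a)\in U_0\times[-1,1],\quad g=0,\quad
f=-\ell\,I_{\{t\le1\}}+F(z)I_{\{1<t\le2\}}+(c+a)x\,I_{\{t>2\}},
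\]
and the control $\bar u=(0,0,\eta I_{\{t>2\}})$.
\begin{enumerate}
\item[(i)] If $c=2$, then $\bar u$ is optimal, and its Taylor adjoint equation of order three has no solution. If $u^\varepsilon$ equals $u_k=(v_k,\ell_k,0)$ on $(t,t+\varepsilon]\subset[0,1]$ and $\bar u$ elsewhere, then for all $n\ge2$,
\[
\frac{J(u^\varepsilon)-J(\bar u)}\varepsilon\ge\HH_n(t,u_k)-\HH_n(t,\bar u(t))+2v_k^2\,\varpi(v_k).
\]
\item[(ii)] If $c=0$, then no change of $\bar u$ confined to a deterministic time interval of length at most one lowers the cost. Nevertheless, $\bar u$ violates \eqref{main} with $n=2$ for every constant $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $J(\bar u)=0$. As in the preceding proof, $P_k=0$ for $k\ge2$. On $[0,2]$ we have $p=c+M(\cdot\wedge\tau)$ and $q=\varsigma I_{\{t\le\tau\}}$. Hence
\begin{equation}\label{Hex}
\HH_n(t,u)-\HH_n(t,\bar u(t))=cv-\ell,\qquad t\le1 .
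\end{equation}
Any control with $a=\eta$ on $(2,3]$ has $y(2)=(c+\eta)x(1)$. For such a control, Lemma \ref{lem:F} gives
\begin{equation}\label{Jex}
J(u)\ge\E\int_0^1(cv+\ell)\dd t .
\end{equation}

(i) For $c=2$, every control has $y(2)\ge x(1)$. Since $F(0)=0$, comparison gives $y(1)\ge x(1)$. Thus $J(u)\ge\E\int_0^1(v-\ell)\dd t\ge0$, and $\bar u$ is optimal. The inequality for $u^\varepsilon$ follows from \eqref{Hex} and \eqref{Jex}.

On $(1,2]$, a third-order Taylor adjoint would give the residual $R=-A_3\xi^3/6+F(q\xi+Q_3\xi^3/6)$. Its driver must therefore be $A_3=F'''(0)q^3=q^3$. Since $\tau>1$ a.s., \eqref{vs} gives $\int_1^2q^3\dd t=\infty$ a.s., so no solution exists.

(ii) Up to a null set, an interval of length at most one misses either $(2,3]$ or $[0,1]$. In the first case, $J(u)\ge0$ by \eqref{Jex}. In the second case, $x\equiv0$ and $J(u)=0$. Finally, \eqref{Hex} equals $-v_k^2\varpi(v_k)\le-v_k^{5/2}$ at $u_k$. This is below $-Cv_k^3$ for large $k$.
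\end{proof}

\begin{remark}\label{rem:A2}
Without (A2), \eqref{main} can fail even when $\gamma=0$. Let $b=\sigma=\gamma=g=0$, $U=\{-1,1\}$ and $f(\cdot,e_i)=u-2\kappa_j$ for $j\ne i$. Then $J(u)=\E\int_0^T(-1)^{N(t)}e^{2t}u(t)\dd t$, so $\bar u(t)=-(-1)^{N(t-)}$ is optimal. When $N(t-)$ is odd, $\HH_n(t,-1)-\HH_n(t,\bar u(t))=-2$.
\end{remark}

\section{Concluding remarks}\label{s:end}

We have determined the accuracy of the Hamiltonian of \cite{ZL} under (A1)--(A2). With deterministic coefficients its error is cubic, and each further modified adjoint equation gains exactly one order. With random coefficients its error is $o(|\delta\gamma|^2)$, and further equations give no rate. The following questions remain open here.
\begin{itemize}
\item The boundedness of $\sigma$ is used to bound the adjoint processes of order at least three, and again in Lemma \ref{lem:key}. For $\sigma$ of linear growth we expect a polynomial weight in $\bar x(t)$ on the right side of \eqref{main}, but we have not proved this.
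\item Our constants depend on the switching rates. For rates of order $\varepsilon^{-2}$ and jumps of order $\varepsilon$, the sum in \eqref{main} is of order $\varepsilon^{n-1}$. A constant which is uniform in this scaling would make $\HH_2$ asymptotically exact under fast switching.
\end{itemize}

\appendix
\section{The Proof of Lemma \ref{lem:shift}}

Suppose first that $\theta=\sum_i\vartheta_iI_{(t_i,t_{i+1}]}$ for a finite deterministic partition, with $\vartheta_i$ bounded and $\mathcal F_{t_i}$-measurable. Put $W^\theta=W-\int\theta\dd t$. By induction on $i$, the path of $W$ up to any $t\le t_{i+1}$ is a measurable function of the path of $(W^\theta,\alpha)$ up to $t$. Thus $(W^\theta,\alpha)$ generates $(\mathcal F_t)$, and $u=\mathbf u(\cdot,W^\theta,\alpha)$ for a predictable $U$-valued functional $\mathbf u$.

Let $\mathrm d\PP^\theta=\mathcal E(\int\theta^\top\mathrm dW)_T\dd\PP$. Girsanov's theorem, applied conditionally on $\alpha$, shows that $(W^\theta,\alpha)$ has the same law under $\PP^\theta$ as $(W,\alpha)$ has under $\PP$. The solution of \eqref{sys} is square integrable under $\PP^\theta$, since both it and the density have all moments. It is therefore the solution of the unshifted system driven by $(W^\theta,\alpha)$. The coefficients are deterministic, so uniqueness in law for Lipschitz SDEs and BSDEs gives
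\[
J(u,\theta)=J\big(\mathbf u(\cdot,W,\alpha)\big)\ge\inf_{u'}J(u').
\]

A general shift $\theta$ is the limit in $\mathrm dt\otimes\mathrm d\PP$-measure of uniformly bounded shifts $\theta^i$ of the above form. The Lipschitz constants in \eqref{sys} are then bounded uniformly in $i$. Along the solution for $(u,\theta)$, both $\sigma(\theta^i-\theta)$ and $z(\theta^i-\theta)$ tend to zero in $L^2(\mathrm dt\otimes\mathrm d\PP)$. The standard stability estimates give $J(u,\theta^i)\to J(u,\theta)$, which proves the lemma. \hfill$\Box$

\end{document}
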